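# Hallucinations Are Local in Two Dimensions: Completeness and Limits of Patch Search and Detail Pasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallucinations in imaging are assessed locally, by searching a data set for ambiguous patches or by pasting one detail into an otherwise fixed image. We ask whether these tests find the true limit on all decoders. For local forward models with Gaussian noise, the two tests bracket the smallest possible hallucination probability. We prove that for planar images obeying an area law, including all Markov random fields, noise cannot keep this bracket open. The bracket closes for every linear model when the pixels are independent, and for generic filters when they are not. This holds at every noise level, uniformly in the image size and distribution, without stationarity or mixing. The proof allows a patch of $n$ pixels to share $o(\sqrt{n\log\log n})$ information with its surroundings, and this threshold is sharp. In three dimensions, even under an area law, pasting can report almost no ambiguity while every decoder gets a quarter of the voxels wrong.

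## 1 Introduction

Learned decoders can return convincing images that contain false details [2, 7]. Iagaru, Gottschling, Hansen and Garnier [10] trace these hallucinations to pairs of realistic images that explain the same measurement. We study such ambiguity in the problem of recovering a random image $X$ from

$$Y=f(X)+\sigma Z, \tag{1.1}$$

where $f$ is the forward model and $Z$ is independent standard Gaussian noise.

Two whole images in a data set rarely have matching measurements. On MRI and satellite data, [10] therefore uses two local procedures.

- *Patch search* compares small patches and ignores their surroundings.
- *Detail pasting* changes one region and keeps its surroundings fixed.

Neither procedure addresses the problem that a decoder faces. An ambiguous patch may be resolved by its context. Conversely, many details may be individually visible and jointly invisible. This leaves a basic question: **is every unavoidable hallucination a local detail, so that local tests find the fundamental limit?** We show that the answer depends on the dimension of the image.

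### 1.1 Related Work

Decoder-independent accuracy bounds are developed in [7, 8, 10]. The finite-sample bounds in [8, 10] converge as the data set grows, but this does not compare patches with whole images. Levin et al. [14] estimate denoising limits by extrapolating in the patch size, and Nguyen et al. [15] describe optimal local decoders.

The closest rigorous work is that of El Alaoui and Montanari [6]. They show that local algorithms are asymptotically optimal for independent labels on amenable graphs, once a generic small fraction of the labels is revealed. Such a perturbation is problematic here, because it measures the null space. An assessment must also work at the noise level of the instrument, whichever levels are exceptional for the unknown distribution. We use no perturbation and exclude no noise level.

Our proof adapts an idea of Imry and Ma [12]: in the plane, random fluctuations inside a region compete with the influence of its boundary. Aizenman and Wehr [1] made this rigorous for spin systems with independent disorder. Quantitative versions with doubly logarithmic rates are due to Chatterjee [4] and Dario, Harel and Peled [5]. For general systems, these results control spatial averages of the observable coupled to the disorder. We need to control the posterior law of individual regions, including unobserved components, and the image distribution need not be a Gibbs measure.

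### 1.2 Contributions

We summarise the results here. The formal statements are in §3 and §4.

**Main result 1.1 (Noise Creates No Non-Local Ambiguity in the Plane – Theorem 3.2).** *For planar images obeying an area law and any local, possibly non-linear forward model, if the two local tests agree asymptotically without noise, then they do so at every noise level.*

**Main result 1.2 (Local Assessment is Complete – Theorem 3.3 and Corollary 4.1).** *The tests agree asymptotically for every local linear model with independent pixels, and for generic filters under any area law. The smallest hallucination probability can then be estimated, with a two-sided guarantee, from a number of samples that does not depend on the image size.*

**Main result 1.3 (The Threshold is Sharp and Volumes are Different – Theorem 3.6).** *Pasting can fail at all scales once patches of $n$ pixels share $C\sqrt{n\log\log n}$ information with their surroundings. In three dimensions this is compatible with an area law.*

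## 2 Preliminaries

### 2.1 Problem Outline

Let $V=\{1,\dots,2^J\}^d$, with $d=2$ unless stated otherwise. A *patch of level $l$* is a cell of the dyadic partition of $V$ into cubes of side $2^l$. The image $X=(X_v)_{v\in V}$ has an arbitrary distribution on $\mathcal A^V$, where $\mathcal A\subset\mathbb R$ is a finite set of grey levels.

The forward model is *local*. With $B_v=\{u\in V:|u-v|_\infty\le r\}$, the noiseless measurement $U=f(X)$ has entries
$$U_v=f_v(X_{B_v})\in[-1,1].$$
Up to translation, the rules $f_v$ come from a fixed finite list. Unobserved sites have $f_v=0$, so super-resolution, deblurring and inpainting are included. For a patch $P$, let $P^\circ=\{v:B_v\subset P\}$.

We write $|\cdot|$ for the Euclidean norm or for cardinality, $I$ for mutual information in nats, and $\mathrm{TV}$ for total variation distance. *Regions of interest* are the patches $R$ of a fixed level $i$. Constants $C$ may depend on $\mathcal A$, $r$, the list of rules, $i$ and $\sigma$, and are uniform for $\sigma$ in compact subsets of $(0,\infty)$. **They never depend on $J$ or on the distribution of $X$.**

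### 2.2 Definitions

**Definition 2.1 (Context Information).** For $j\ge2$, put
$$b_j=\max_{P\text{ of level}\le j}\frac{I(X_P;X_{P^c})}{\sqrt{|P|}},\qquad \varepsilon_j=\Big(\frac{(1+b_j)^2}{\log j}\Big)^{1/4}.$$

In the plane, a uniform bound on $b_j$ is an *area law* [18]. Every Markov random field of range $r'$ has $b_j\le4r'\log|\mathcal A|$, because the inner boundary layer of a patch separates the patch from its complement. Hard constraints and long-range order are allowed. Pixelwise processing does not increase $b_j$, and mixing $K$ distributions adds at most $\log K$.

**Definition 2.2 (Hallucination Probabilities).** Fix $\eta>0$ and a seminorm on each region $R$. Let $P\supset R$ be the patch of level $j$. Consider
$$\inf_z\ \mathbb P(\|z-X_R\|>\eta),$$
averaged over all regions $R$. We denote this average by

- $p_j^{\rm patch}$ when $z$ is a function of $Y_{P^\circ}$,
- $p^{\rm opt}$ when $z$ is a function of $Y$,
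- $p_j^{\rm paste}$ when $z$ is a function of $(Y,X_{P^c})$.

Thus $p^{\rm opt}$ is the limit on all decoders. The other two quantities are what patch search and detail pasting would report with unlimited data. As in [10], both added and lost details count as errors.

**Definition 2.3 (Locality Gap).** The locality gap $\Delta_j(\sigma)$ is the average over $R$ of
$$\mathbb E\,\mathrm{TV}\big(\operatorname{law}(X_R\mid Y_{P^\circ}),\ \operatorname{law}(X_R\mid Y,X_{P^c})\big).$$
For $\sigma=0$ we take $Y=U$. The gap does not depend on $\eta$ or on the seminorm.

## 3 Main Results

We first explain what the gap controls, then bound it in the plane, and finally show where the bound stops. All proofs are in the Appendix.

### 3.1 Local Tests Bracket the Fundamental Limit

Given $(X,Y)$, draw $X'$ from $\operatorname{law}(X\mid Y)$ and $\widetilde X$ from $\operatorname{law}(X\mid Y,X_{P^c})$. The image $X'$ is the output of an ideal generative decoder. The image $\widetilde X$ is an ideal pasting: the detail $\widetilde X-X$ is supported in $P$, and $(\widetilde X,Y)$ has the same law as $(X,Y)$.

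**Proposition 3.1 (The Gap Controls Every Seminorm).** *For all $\eta$ and all seminorms,*
$$p_j^{\rm paste}\le p^{\rm opt}\le p_j^{\rm patch}\le p_j^{\rm paste}+\Delta_j(\sigma).$$
*For each $R$, the two draws can be coupled so that $\mathbb P(X'_R\ne\widetilde X_R)$ has average at most $2\Delta_j(\sigma)$.*

When the gap is small, whatever the ideal decoder shows in a typical region is also produced by a realistic and consistent transfer of one local detail.

### 3.2 Completeness of Local Assessment in the Plane

**Theorem 3.2 (Noise Creates No Non-Local Ambiguity).** *Let $d=2$ and $\sigma>0$. For every local forward model, every image distribution, and all $i\le k\le j\le J$ with $j\ge2$,*
$$\Delta_j(\sigma)\le4\Delta_k(0)+C_k\,\varepsilon_j ,$$
*where $C_k$ may also depend on $k$.*

Call $f$ *separating* if every pixel $x_u$ is a function of $f(x)_v$ for some $v$ with $u\in B_v$. Consider linear filters $\sum_u a_ux_u$ whose supports cover the image. They are separating, at any subsampling factor, unless their coefficients lie on one of the finitely many hyperplanes $\sum_u a_u(x_u-x'_u)=0$. Distinct filter outputs may be much closer than $\sigma$, so a separating problem can still have a large hallucination probability.

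**Theorem 3.3 (Unavoidable Hallucinations are Local Details).** *Let $d=2$ and $\sigma>0$. Suppose that either*

1. *$f$ is linear and the pixels are independent, or*
2. *$f$ is separating, and the image distribution is arbitrary.*

*Then $\Delta_j(\sigma)\le C\varepsilon_j$ for $\max(i,2)\le j\le J$.*

Part 1 puts no condition on the null space of $f$. It also covers images built from localised atoms with independent coefficients, by taking $X$ to be the coefficients and absorbing the synthesis into $f$.

**Remark 3.4 (The Hypotheses Cannot Simply Be Dropped).** Take $\mathcal A=\{-1,1\}$, single-pixel regions and $\eta<1$.

Let $X$ be a constant image of random sign, and let $f$ measure differences of neighbours. Then $b_j\le\log2$, but $p^{\rm opt}=1/2$ and $p_j^{\rm paste}=0$ for $j<J$. The noiseless term in Theorem 3.2 is therefore needed.

Locality of $f$ is needed too. Keeping only every eighth k-space line in MRI amounts to observing sums of eight pixels spaced $2^{J-3}$ apart. For independent uniform signs, $p^{\rm opt}$ is at least its noiseless value $93/256$. Yet for $j\le J-3$ pasting fixes the other seven pixels, so $p_j^{\rm paste}\to0$ as $\sigma\to0$.

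**Remark 3.5 (Typical Noise Levels).** Under Theorem 3.3, the integral of $\Delta_j(\sigma)$ over a compact range of positive noise levels is at most $C\sqrt{1+b_j}\,2^{-j/2}$. This easier averaged estimate is in the spirit of [6]. It gives no guarantee at a prescribed noise level.

### 3.3 Limits of Local Assessment

A patch of level $j$ with $n$ pixels has $\log j\asymp\log\log n$. Hence $\varepsilon_j\to0$ whenever patches share $o(\sqrt{n\log\log n})$ information with their surroundings. This condition cannot be relaxed, even for denoising.

**Theorem 3.6 (Ambiguity That No Pasting Reveals).** *Let $\mathcal A=\{-1,1\}$, $f(x)=x$ and $\sigma=2$, with single-pixel regions and $\eta<1$. For $d\ge2$ and $\epsilon>0$ there is $C_{d,\epsilon}$ such that, for all large $J$, some image distribution satisfies*
$$I(X_P;X_{P^c})\le C_{d,\epsilon}\sqrt{|P|\log(l+2)}\quad\text{for every patch $P$ of every level $l$}, \tag{3.1}$$
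$$p^{\rm opt}\ge\tfrac14,\qquad p_j^{\rm paste}\le\epsilon\quad\text{for all }j<J.$$
*Moreover:*

1. *For $d=3$ this distribution obeys an area law: $I(X_B;X_{B^c})\le C_\epsilon L^2$ for every axis-parallel cube $B$ of side $L$.*
2. *For $d=2$ and every large $j$, there is a distribution with $b_j\le1$ and $\Delta_j(2)\ge c/\log j$, where $c>0$ is absolute.*

By part 2, a doubly logarithmic dependence on the patch size in Theorem 3.3 is unavoidable.

## 4 A Two-Sided Method for Assessing Hallucinations

Suppose that $N$ independent reference images $x^1,\dots,x^N$ are available. Given a measurement $y$ and a patch $P$ of level $j$, give the patch $x^n_P$ a weight proportional to
$$\exp\big(-|y_{P^\circ}-f(x^n)_{P^\circ}|^2/2\sigma^2\big).$$
For $R\subset P$, report the smallest fraction of the weight that lies outside a seminorm ball of radius $\eta$. This is a Gaussian-weighted form of the patch search in [10].

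Let $\widehat p$ be the expected report for a noisy measurement of a randomly chosen reference image, averaged over regions. Equivalently, $\widehat p$ is $p_j^{\rm patch}$ for the empirical distribution.

**Corollary 4.1 (Uniform Assessment and Absence of Abrupt Failure).** *Under Theorem 3.3,*
$$\mathbb E\sup_{\eta,\|\cdot\|}|\widehat p-p^{\rm opt}|\le C\varepsilon_j+\tfrac12\sqrt{|\mathcal A|^{4^j}/N}.$$
*For $\sigma,\sigma'$ in a compact subset of $(0,\infty)$,*
$$|p^{\rm opt}(\sigma)-p^{\rm opt}(\sigma')|\le C\big(\varepsilon_j+2^j|\sigma-\sigma'|\big).$$

Under an area law, one choice of $j$ and $N$ therefore attains a prescribed accuracy for arbitrarily large images. The optimal hallucination probability also cannot develop a jump in $\sigma$ as the image grows. This contrasts with the all-or-nothing transitions found for dense random measurements [16].

## 5 Discussion

Patch search directly limits only those decoders that see a single patch. Detail pasting directly rules out only those alternatives that differ in a single patch. Theorem 3.3 removes both restrictions, and Proposition 3.1 does so for all seminorms at once.

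The results concern Gaussian noise and averages over images and regions. They do not bound the worst-case kernel size used in [10]. The constants can be very large, especially for barely separating filters, so Corollary 4.1 does not give practical sample sizes. The bracket in Proposition 3.1 is nevertheless valid at every patch size.

Two questions remain open. The best power of $1/\log j$ lies between $1/4$ and $1$. We also do not show that the three-dimensional example can be taken to be a Markov random field.

## 6 Conclusion

For planar images obeying an area law and local forward models, ambiguity that escapes local tests at all scales must already be present without noise. For independent pixels under linear measurements, and for generic filters, no such ambiguity remains at positive noise. An area law does not give the same protection for volumes.

## Appendix: Proofs

For a patch $P$, write $W=(X_{P^c},Y_{V\setminus P^\circ})$. This is the information that pasting has and patch search lacks.

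### A.1 Conditional Dependence and Proof of Proposition 3.1

Put
$$D(A;B\mid E)=\mathbb E\,\mathrm{TV}\big(\operatorname{law}(A\mid B,E),\operatorname{law}(A\mid E)\big).$$
This is the total variation distance between the law of $(A,B,E)$ and the law with the same $(A,E)$ and $(B,E)$ marginals under which $A$ and $B$ are conditionally independent. Hence $D$ is symmetric in $A$ and $B$. It does not increase when either is processed using independent randomness. The triangle inequality for the conditional laws of $B$ gives
$$D(A,A';B\mid E)\le D(A;B\mid E)+D(A';B\mid A,E), \tag{A.1}$$
$$D(A';B\mid A,E)\le2D(A,A';B\mid E). \tag{A.2}$$
The gap $\Delta_j(\sigma)$ is the average of $D(X_R;W\mid Y_{P^\circ})$.

The first two inequalities of Proposition 3.1 hold because the three sources of information are nested. The third holds because $\inf_z\pi\{x:\|z-x\|>\eta\}$ is 1-Lipschitz in $\pi$ for total variation. A maximal coupling on $R$ fails with probability $D(X_R;X_{P^c}\mid Y)$, which is at most $2D(X_R;W\mid Y_{P^\circ})$ by (A.2). ∎

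### A.2 Side Information of Order $\sqrt n$

In this subsection, $U$ is any finitely valued random vector in $[-1,1]^n$. Let $\mathbb P_s$ be the law of $(U,Y)$ with $Y=U+s^{-1/2}Z$. Let $m_s(y)$ be the posterior mean, and put
$$M(s)=\mathbb E_s|U-m_s(Y)|^2,\qquad t=\sigma^{-2}.$$
For $t'=t(1+u)$ with $u\ge0$, a Gaussian integral gives
$$\mathbb E_t\Big(\frac{d\mathbb P_{t'}}{d\mathbb P_t}\Big)^2=\Big(\frac{(1+u)^2}{1+2u}\Big)^{n/2}\le e^{nu^2/2}. \tag{A.3}$$

**Lemma A.1.** *For every measurable unit vector $\theta(Y)$,*
$$\mathbb E_t\langle U-m_t(Y),\theta(Y)\rangle^2\le(2+\sigma^2)n^{3/4}.$$

*Proof.* Take $u=n^{-3/4}$. By (A.3), $\mathrm{TV}(\mathbb P_t,\mathbb P_{t'})\le n^{-1/4}/2$. The squared error of $m_{t'}$ lies in $[0,4n]$, so using this estimator at precision $t$ gives
$$M(t)\le M(t')+2n^{3/4}.$$
An observation at precision $t'$ is equivalent to $Y$ together with an independent observation at precision $tu$. Use the second observation in the direction $\theta(Y)$, and use $m_t(Y)$ in the orthogonal directions. This gives
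$$M(t')\le M(t)-\mathbb E_t\langle U-m_t(Y),\theta(Y)\rangle^2+\frac1{tu}.$$
Adding the two inequalities proves the lemma. ∎

**Lemma A.2.** *Partition the coordinates into blocks of size at most $n'$. Let $\psi:\mathbb R^n\to[-1,1]^n$ act separately on each block, and put*
$$\delta=\frac1n\mathbb E_t|m_t(Y)-\psi(Y)|^2+\frac{n'}n+n^{-1/4}.$$
*Let $(U,W)$ be independent of $Z$, and let $M_W(s)$ be the minimal mean squared error given $(Y,W)$. Then for every $\tau>0$,*
$$\frac{M(t)-M_W(t)}n\le\frac{2\sigma^2I(U;W)}{\tau\sqrt n}+Ce^{\tau^2/4}\sqrt\delta .$$

*Proof.* Set $t'=t(1+\tau/\sqrt n)$. We first show that $M(t')$ is close to $M(t)$. Let $g=m_{t'}-\psi$, so that $|g|\le2\sqrt n$, and let $h(U)=\mathbb E_t[\,|U-\psi(Y)|^2\mid U]$. Define two fixed functions of $(U,Y)$:
$$F_1=\frac{\langle U-\psi(Y),g(Y)\rangle}n,\qquad F_2=\frac{|U-\psi(Y)|^2-h(U)}n.$$

Writing $U-\psi=(U-m_t)+(m_t-\psi)$ and applying Lemma A.1 gives $\mathbb E_tF_1^2\le C\delta$. Given $U$, the variable $F_2$ is a centred sum of independent block terms under $\mathbb P_t$. The term of a block $B$ has range at most $4|B|/n$, so $\mathbb E_tF_2^2\le4n'/n$. Cauchy–Schwarz and (A.3) now give
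$$\mathbb E_{t'}|F_1|+\mathbb E_{t'}|F_2|\le Ce^{\tau^2/4}\sqrt\delta.$$

Conditioning on $Y$ shows that $n\mathbb E_{t'}F_1=\mathbb E_{t'}|g(Y)|^2$. The law of $U$ is the same under both measures. Therefore
$$\begin{aligned}M(t')&=\mathbb E_{t'}|U-\psi(Y)|^2-\mathbb E_{t'}|g(Y)|^2\\&=\mathbb E_t|U-\psi(Y)|^2+n\,\mathbb E_{t'}(F_2-F_1)\\&\ge M(t)-Cne^{\tau^2/4}\sqrt\delta.\end{aligned} \tag{A.4}$$

The I-MMSE identity [9] states that $I(U;Y)=\frac12\int_0^sM$ at precision $s$. Applied conditionally, it gives $I(U;Y\mid W)=\frac12\int_0^sM_W$. The difference of these two quantities is $I(W;Y)\le I(U;W)$. Thus
$$\int_0^s(M-M_W)\le2I(U;W)\quad\text{for all }s. \tag{A.5}$$
The integrand is non-negative, and both errors decrease with the precision. It follows that
$$(t'-t)\big(M(t')-M_W(t)\big)\le2I(U;W).$$
Combining this with (A.4) proves the lemma. ∎

### A.3 Locality of the Posterior Mean of the Measurements

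We return to planar images. For a site $v$ in a patch $P$ of level $l$, put
$$\begin{aligned}\gamma_v(l)&=\mathbb E\big(\mathbb E[U_v\mid Y_{P^\circ}]-\mathbb E[U_v\mid Y,X_{P^c}]\big)^2\\&=\mathbb E\operatorname{Var}(U_v\mid Y_{P^\circ})-\mathbb E\operatorname{Var}(U_v\mid Y,X_{P^c}).\end{aligned}$$
Let $\bar\gamma_l$ and $e_l$ be the averages over $v\in V$ of $\gamma_v(l)$ and $\mathbb E\operatorname{Var}(U_v\mid Y_{P^\circ})$. Both sequences lie in $[0,1]$. Both are non-increasing, because $P^\circ$ grows and $P^c$ shrinks with $l$.

**Lemma A.3.** *For $j\ge2$ we have $\bar\gamma_j\le C(1+b_j)/\sqrt{\log j}=C\varepsilon_j^2$.*

*Proof.* We may assume that $j$ is large in terms of $r$. Let $s=\lfloor\sqrt j\rfloor$. Among the levels $j,j-s,\dots,j-\lfloor s/2\rfloor s$, the pigeonhole principle gives consecutive ones with
$$e_{l-s}-e_l\le C/\sqrt j,\qquad j/2\le l\le j.$$

Fix a patch $P$ of level $l$. We apply Lemma A.2 to $U_{P^\circ}$, so $n=|P^\circ|\ge|P|/2$. The blocks are the sets $Q\cap P^\circ$, where $Q\subset P$ has level $l-s$. On such a block take $\psi_v=\mathbb E[U_v\mid Y_{Q^\circ}]$. By orthogonality of conditional expectations, the average of $\delta$ over $P$ is at most
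$$2(e_{l-s}-e_l)+2\cdot4^{-s}+2\cdot2^{-l/2}\le C/\sqrt j.$$

At most $C2^l$ footprints $B_v$ meet both $P$ and $P^c$. Given $X_{P^c}$, these are the only measurements outside $P^\circ$ that depend on $X_P$. Each carries at most $1/(2\sigma^2)$ nats. The chain rule gives
$$I(U_{P^\circ};W)\le I(X_P;X_{P^c})+I(X_P;Y_{V\setminus P^\circ}\mid X_{P^c})\le(b_j+C)2^l. \tag{A.6}$$

Average Lemma A.2 over $P$ and use Jensen's inequality. The sites outside the interiors $P^\circ$ contribute at most $C2^{-l}$. Hence
$$\bar\gamma_j\le\bar\gamma_l\le\frac{C(1+b_j)}\tau+Ce^{\tau^2/4}j^{-1/4}+C2^{-l}.$$
Choose $\tau^2=\frac12\log j$. ∎

### A.4 From Posterior Means to Posterior Laws

Fix a patch $P$ of level $j$ and a window $\Lambda\subset P^\circ$. Put
$$Y'=Y_{P^\circ\setminus\Lambda},\qquad\Gamma_\Lambda=\Big(\sum_{v\in\Lambda}\gamma_v(j)\Big)^{1/2}.$$
Let $\varphi_u$ be the density of $N(u,\sigma^2I)$ on $\mathbb R^\Lambda$.

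**Lemma A.4.** *We have $D(Y_\Lambda;W\mid Y')\le C_{|\Lambda|}\Gamma_\Lambda$.*

*Proof.* Let $q=\sum_u\pi(u)\varphi_u$ be any mixture with centres in $[-1,1]^\Lambda$. For smooth $g$, put $g_u=\int g\varphi_u$. The Gaussian $L^1$ Poincaré inequality [13] states that
$$\int|g-g_u|\varphi_u\le K_u:=\sigma\sqrt{\pi/2}\int|\nabla g|\varphi_u.$$
Any two components satisfy $\int\min(\varphi_u,\varphi_{u'})\ge c$, where $c>0$ depends only on $|\Lambda|$ and $\sigma$. Hence $c|g_u-g_{u'}|\le K_u+K_{u'}$. Averaging over $u$ and $u'$ gives
$$\int\Big|g-\int gq\Big|\,q\le C_{|\Lambda|}\int|\nabla g|\,q.$$

Now let $p$ and $q$ be the densities of $Y_\Lambda$ given $(Y',W)$ and given $Y'$. Taking $g=p/q$ yields
$$\int|p-q|\le C_{|\Lambda|}\int|\nabla\log p-\nabla\log q|\,p.$$
Differentiating the mixtures shows that
$$\sigma^2(\nabla\log p-\nabla\log q)(Y_\Lambda)=\mathbb E[U_\Lambda\mid Y_{P^\circ},W]-\mathbb E[U_\Lambda\mid Y_{P^\circ}].$$
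Take expectations and apply Cauchy–Schwarz. ∎

**Lemma A.5.** *Let $K,K'\subset\mathbb R^\Lambda$ be finite. There is $C_{K,K'}$ such that*
$$\|\pi\|_1\le C_{K,K'}\|\pi*\nu*\varphi_0\|_{L^1}$$
*for every signed measure $\pi$ on $K$ and every probability measure $\nu$ on $K'$.*

*Proof.* The Fourier transform of $\nu*\varphi_0$ is non-zero near the origin, and that of $\pi$ is analytic. The convolution therefore vanishes only if $\pi=0$. Its norm is continuous and positive on the compact set of pairs $(\pi,\nu)$ with $\|\pi\|_1=1$, so it has a positive minimum. The same argument is uniform over a compact range of $\sigma$. ∎

For windows of bounded diameter, only finitely many sets $K,K'$ occur below, because the alphabet and the list of rules are finite. Take $\nu$ to be the point mass at zero, and $\pi$ to be the difference of the laws of $U_\Lambda$ given $(Y',W)$ and given $Y'$. Lemmas A.4 and A.5 give
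$$D(U_\Lambda;W\mid Y')\le C\,\Gamma_\Lambda, \tag{A.7}$$
with a constant that also depends on the diameter of $\Lambda$. Finally, (A.2) and data processing give
$$D(X_R;W\mid Y_{P^\circ})\le2D(X_R,Y_\Lambda;W\mid Y')\le2D(X_R,U_\Lambda;W\mid Y'). \tag{A.8}$$

### A.5 Proof of Theorem 3.2

Let $R\subset Q\subset P$ have levels $i$, $k$ and $j$, and take $\Lambda=Q^\circ$. By (A.8), (A.1) and (A.2),
$$D(X_R;W\mid Y_{P^\circ})\le2D(U_\Lambda;W\mid Y')+4D(X_R;W,Y'\mid U_\Lambda).$$
The pair $(W,Y')$ is obtained from $(X_{Q^c},U_{V\setminus Q^\circ})$ using independent noise. The last term therefore has average at most $4\Delta_k(0)$. By (A.7), Jensen's inequality and Lemma A.3, the first term has average at most $C_k\sqrt{4^k\bar\gamma_j}\le C'_k\varepsilon_j$. ∎

### A.6 Proofs of Theorem 3.3, Remark 3.5 and Corollary 4.1

*Theorem 3.3.* Take $\Lambda=\{v:B_v\cap R\ne\emptyset\}$. All but a fraction $C2^{-j}$ of the regions satisfy $\Lambda\subset P^\circ$. Fix such a region.

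In part 2, $X_R$ is a function of $U_\Lambda$. Then (A.7) and (A.8) give $D(X_R;W\mid Y_{P^\circ})\le C\Gamma_\Lambda$.

In part 1, linearity gives $U_\Lambda=U^{\rm in}+U^{\rm out}$, where the two terms depend only on $X_R$ and on $X_{R^c}$ respectively. No measurement outside $\Lambda$ involves $X_R$. Thus $(X_R,Z_\Lambda)$ is independent of $(U^{\rm out},Y',W)$.

Let $\nu$ be the law of $U^{\rm in}$. Let $\pi$ be the difference of the laws of $U^{\rm out}$ given $(Y',W)$ and given $Y'$. The corresponding densities of $Y_\Lambda$ differ by $\pi*\nu*\varphi_0$. Data processing and Lemmas A.5 and A.4 give
$$D(X_R,Y_\Lambda;W\mid Y')\le D(U^{\rm out};W\mid Y')\le CD(Y_\Lambda;W\mid Y')\le C\Gamma_\Lambda.$$
The first inequality in (A.8) again gives $D(X_R;W\mid Y_{P^\circ})\le C\Gamma_\Lambda$.

Each site lies in at most $(2r+1)^2$ windows. Averaging over $R$ gives, in both cases,
$$\Delta_j(\sigma)\le C\big(\sqrt{\bar\gamma_j}+2^{-j}\big). \tag{A.9}$$
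Lemma A.3 completes the proof. ∎

*Remark 3.5.* Take $W$ at the smallest noise level in the range. This can only lower $M_W$. Then (A.5) and (A.6), at level $j$, give $\int\bar\gamma_j\,d\sigma\le C(1+b_j)2^{-j}$. Integrate (A.9) and use Jensen's inequality. ∎

*Corollary 4.1.* The contribution of a region to $p_j^{\rm patch}$ is an infimum of expectations of $[0,1]$-valued functions of $X_P$. It is therefore 1-Lipschitz in the law of $X_P$, uniformly in $\eta$ and the seminorm. An empirical law on $K$ points has expected total variation error at most $\frac12\sqrt{K/N}$. Proposition 3.1 and Theorem 3.3 give the first claim.

Changing $\sigma$ to $\sigma'$ changes the law of $(X_P,Y_{P^\circ})$ by at most $C2^j|\sigma-\sigma'|$ in total variation, by (A.3). This gives the second claim. ∎

### A.7 Proof of Theorem 3.6

We build a hierarchy of parity checks, in the spirit of hierarchical spin models [3]. At each scale the checks are slightly too few to help a decoder. A short extra label, which the surroundings reveal, makes them sufficient. The tools are random binning [17] and the leftover hash argument [11].

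Identify $\{-1,1\}$ with $\mathbb F_2$, and measure entropy $H$ in bits. For now, let $X$ be uniform on all images. Put $\kappa=2^d\ge4$ and $n_l=\kappa^l$. For a large $l_0=l_0(d,\epsilon)$ and $l\ge l_0$, let
$$a_l=0.8\sqrt{n_{l_0}n_l\log l/\log l_0}.$$
Then $2a_l\le a_{l+1}\le1.05\sqrt\kappa\,a_l$.

For each patch $P$ of level $l\ge l_0$ we construct linear functions of $X_P$: a vector of checks $S_P$ and a label $T_P$ of $k_l$ bits. All patches of one level use the same maps. We maintain
$$h_l:=H(T_P\mid Y_P,S_P)\ge a_l,\qquad k_l\le1.25\,a_l. \tag{A.10}$$
At level $l_0$, use no checks and set $T_P=X_P$. The Gaussian capacity bound gives $H(X_v\mid Y_v)\ge1-\frac12\log_2(5/4)>0.8$, so (A.10) holds.

**Concentration.** Let $P$ have level $l+1$ and children $Q$. Write
$$a=a_{l+1},\quad T=(T_Q)_Q,\quad S=(S_Q)_Q,\quad O=(Y_P,S),\quad \iota=-\log_2\mathbb P(T\mid O).$$
The children are independent, so $\mathbb E\iota=\kappa h_l$.

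Flipping the pixels in a set $e$ multiplies the likelihood by $L(e)=\prod_{v\in e}\exp(-\frac12-Z'_v)$, where $Z'_v=X_vZ_v$ are independent standard Gaussians. By linearity,
$$\iota=\log_2\sum_{e\in\ker S}L(e)-\log_2\sum_{e\in\ker S\cap\ker T}L(e).$$
This is a function of $Z'$ alone, and its partial derivatives are at most $2$ in absolute value. Gaussian concentration [13] gives, for large $l_0$,
$$\mathbb P(|\iota-\kappa h_l|>a/20)\le2\exp\big(-a^2/(3200\,n_{l+1})\big)\le l^{-3}. \tag{A.11}$$

**The next checks and label.** Put $\rho=\lfloor\kappa h_l-1.1a\rfloor$ and $k_{l+1}=\lfloor1.25a\rfloor$. Note that
$$\rho\ge(\kappa-1.155\sqrt\kappa)a_l-1\ge1.5a_l.$$
Draw independent uniform binary matrices $A$ and $A'$ with $\rho$ and $k_{l+1}$ rows. Set $S_P=(S,AT)$ and $T_P=A'T$. We bound three quantities on average over the matrices.

(a) *The probability of failing to recover $T$ from $(O,AT,A'T)$.* List the values whose conditional probability given $O$ is at least $2^{-\kappa h_l-a/20}$. There are at most $2^{\kappa h_l+a/20}$ of them. Each wrong value matches both hashes with probability $2^{-\rho-k_{l+1}}$. By (A.11), recovery fails with probability at most $l^{-3}+2^{2-a/10}$.

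(b) *The total variation distance between $(AT,O,X_v)$ and $(\xi,O,X_v)$, averaged over $v\in P$, where $\xi$ is independent and uniform.* We have
$$-\log_2\mathbb P(T\mid O,X_v)\ge\iota+\log_2\mathbb P(X_v\mid O).$$
The right side is at least $\rho+a/2$ except with probability $l^{-3}+2^{1-a/2}$.

Consider a subprobability vector $\pi$ whose atoms are at most $2^{-\rho-a/2}$. Distinct values collide under $A$ with probability $2^{-\rho}$. By Cauchy–Schwarz, the expected $\ell^1$ distance between the image of $\pi$ and the uniform vector of equal mass is at most $(2^\rho\sum\pi^2)^{1/2}\le2^{-a/4}$. Apply this to the light atoms of the law of $T$ given $(O,X_v)$. Quantity (b) is then at most $l^{-3}+2^{1-a/2}+2^{-a/4}$.

(c) *The indicator that $A$ is not injective on the label coordinates of some child.* Its expectation is at most $\kappa2^{k_l-\rho}\le\kappa2^{-a_l/4}$.

For large $l_0$, the three bounds sum to at most $l^{-2}$. Fix matrices for which the sum of the three quantities is at most $l^{-2}$. The indicator in (c) is then zero. By Fano's inequality,
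$$\begin{aligned}h_{l+1}&=H(T\mid O,AT)-H(T\mid O,AT,A'T)\\&\ge\kappa h_l-\rho-1-l^{-2}\kappa k_l\ge a.\end{aligned}$$
Thus (A.10) holds at level $l+1$.

**The error probabilities.** Let $\alpha_l$ be the smallest average pixel error probability given $(Y_P,S_P)$. Let $\beta_l$ be the same quantity given $(Y_P,S_P,T_P)$. Initially $\alpha_{l_0}=\mathbb P(Z_v>1/2)>0.3$ and $\beta_{l_0}=0$. By (b), (a) and the independence of the children,
$$\alpha_{l+1}\ge\alpha_l-l^{-2},\qquad\beta_{l+1}\le\beta_l+l^{-2}.$$
For large $l_0$, we get $\alpha_l\ge1/4$ and $\beta_l\le\epsilon$ at every level.

For $J>l_0$, take the image distribution to be uniform on $\ker S_V$. Flipping a fixed set of signs in $X$ and $Y$ maps any coset to this one. The optimal errors for this distribution therefore equal those for uniform $X$ with $S_V$ revealed. In particular, $p^{\rm opt}=\alpha_J\ge1/4$.

Let $P$ have level $l$ with $l_0\le l<J$. The pixels $X_{P^c}$ determine the labels of its siblings. By (c), the checks of its parent then determine $T_P$. Hence $p_l^{\rm paste}\le\beta_l\le\epsilon$. Smaller patches follow by monotonicity.

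The constraints involve $X_P$ only through $S_P=0$ and through $T_P$. Thus $X_P$ and $X_{P^c}$ are conditionally independent given $T_P$, and $I(X_P;X_{P^c})\le k_l\log2$. For $l<l_0$, use the bound $|P|\log2$. This proves (3.1).

**Part 1.** Decompose $B$ into maximal dyadic cubes $P$. Apart from the trivial case $B=V$, those of level $l$ lie within distance $2^{l+1}$ of the boundary of $B$, so there are at most $C(L/2^l)^2$ of them. The chain rule and (3.1) give
$$I(X_B;X_{B^c})\le\sum_PI(X_P;X_{P^c})\le C_\epsilon L^2\sum_{l\ge0}2^{-l/2}\sqrt{\log(l+2)}.$$
The series converges.

**Part 2.** Take $\epsilon=1/8$ and $J=j+1$. Let $s$ be the least integer with $2^s\ge C_{2,1/8}\sqrt{\log(j+2)}$. Place the construction with $J-s$ levels on one pixel from each patch of level $s$, and set all other pixels to $1$.

A patch of level $l$ with $s\le l\le j$ shares at most $C_{2,1/8}2^{l-s}\sqrt{\log(j+2)}\le2^l$ nats with its complement. A smaller patch shares at most $\log2$. Hence $b_j\le1$. By Proposition 3.1,
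$$\Delta_j(2)\ge p^{\rm opt}-p_j^{\rm paste}\ge4^{-s}/8\ge c/\log j.\qquad∎$$
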